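# A SHORT PROOF OF SECOND ORDER MINIMAXITY FOR A BOUNDED NORMAL MEAN

Claude

*Autonomous unpublished manuscript*

A normal vector with identity covariance has its mean in a ball of radius $m$. Under a positive definite quadratic loss, the second order term of the minimax risk as $m\to\infty$ is given by a Dirichlet eigenvalue. We derive both the lower and the upper bound from one integration by parts, applied first in the parameter and then in the observation. The argument handles Subanar's truncated estimator directly, without smoothing it and without any estimate on the eigenfunction. It needs a condition on the truncation that is missing from the original statement, and we show that this condition is necessary. We also treat cubes of finite or countable dimension under summable diagonal weights and, under a slightly stronger truncation condition, bounded convex sets.

## 1. Introduction

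Let $X=\theta+Z$, where $Z$ is standard normal in $\mathbb R^p$ with density $\phi$. The mean $\theta$ lies in $m\overline\Omega$, where $\Omega$ is the open unit ball or the cube $(-1,1)^p$. Fix a symmetric positive definite matrix $Q$, write $\|y\|^2=y'Qy$ and $T=\operatorname{tr}Q$, and let $|y|$ be the Euclidean norm. The risk and the minimax risk are

$$R(\delta,\theta)=E\|\delta(X)-\theta\|^2,\qquad \rho(m)=\inf_\delta\sup_{\theta\in m\overline\Omega}R(\delta,\theta).$$

Estimators $\delta_m$ are *second order minimax* if their maximum risk is $\rho(m)+o(m^{-2})$.

The main theorem of Subanar [12] concerns the ball. It says that

$$\rho(m)=T-\frac{4\gamma}{m^2}+o(m^{-2}),\tag{1.1}$$

where $\gamma$ is the least Dirichlet eigenvalue of $-\operatorname{div}(Q\nabla)$ on $\Omega$, and that an explicit truncated estimator is second order minimax. Expansions of this kind go back to Berkhin and Levit [1], Levit [7] and Bickel [2]. Levit [8] and Melkman and Ritov [9] considered other distributions.

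In [2] and [12] the lower bound comes from Brown's identity and a continuity property of Fisher information, and the upper bound from Stein's risk formula [11]. The shortest route we know replaces the first two tools by the van Trees inequality [3, 6], as is done for a related model in [13]. Its upper bound still rests on Stein's formula. One must therefore build a continuous version of the estimator. One must then control the logarithmic gradient of the eigenfunction near $\partial\Omega$, where it blows up, or else use a diagonal argument that leaves the truncation unspecified.

Our proof omits these steps. Where the estimator shrinks, its loss is exactly the square that appears in the identity (2.2) below. Integrating this square over a larger set gives an upper bound in which the eigenfunction no longer appears. The cutoff function belongs to the proof alone, so the estimator is free to jump.

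The identity itself is the classical ground state substitution of Jacobi and Picone; see [10] for the vector field form and [13] for a statistical use. Inserting a cutoff into such a quadratic form is familiar from Schrödinger operators [4, Chapter 3]. Our lower bound is the usual van Trees argument, rewritten. The step we have not found elsewhere is Lemma 2.3, which applies the identity to the square root of the likelihood to bound the risk from above.

One correction to [12] is unavoidable. Its estimator depends on numbers $a_m\to0$, with only $ma_m\to\infty$ required, and for some such sequences the maximum risk tends to infinity. The right condition is

$$\varepsilon_m:=m\,a_m^{-2}\,e^{-m^2a_m^2/2}\longrightarrow0.\tag{1.2}$$

Section 2 proves (1.1), proves the claim about the estimator under (1.2), and treats cubes with diagonal $Q$. Section 3 treats convex sets with arbitrary $Q$. Section 4, on which nothing else depends, shows that (1.2) is necessary. Thus section 2 covers every sequence for which the theorem of [12] is true.

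## 2. Minimax estimation under a weighted quadratic loss

The weighted loss corresponds to $Q=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$. We use diagonality only for the cube, and until then $Q$ may be arbitrary. Put $L=\operatorname{div}(Q\nabla)$ and

$$\gamma=\inf\Big\{\int\|\nabla w\|^2:\ w\in C_c^\infty(\Omega),\ \int w^2=1\Big\}.\tag{2.1}$$

We quote one textbook fact, which is needed even to write down the estimator. On a bounded connected open set $\Omega$, the infimum (2.1) is attained in $W_0^{1,2}(\Omega)$ by a function $f$ that is smooth and positive in $\Omega$ and satisfies $Lf=-\gamma f$ [5, Theorem 8.38 and Corollary 8.11].

Below, $E[Y;A]$ means $E(Y1_A)$, and $C,c$ are positive constants depending only on $p,Q,\Omega$.

**Preliminary lemmas.**

LEMMA 2.1. *Let $b$ be a $C^1$ vector field on an open set $D$, and let $h$ be Lipschitz with compact support in $D$. Then*

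$$\int\|2\nabla h-hb\|^2=4\int\|\nabla h\|^2+\int h^2\big(\|b\|^2+2\operatorname{div}Qb\big).\tag{2.2}$$

PROOF. Expand the square and integrate the cross term $-2\nabla(h^2)'Qb$ by parts. □

Applied in the variable $\theta$, the identity gives the lower bound.

LEMMA 2.2. *If $w\in C_c^\infty(m\Omega)$ and $\int w^2=1$, then every estimator satisfies*

$$\int R(\delta,\theta)\,w(\theta)^2\,d\theta\ \ge\ T-4\int\|\nabla w\|^2.\tag{2.3}$$

*Hence $\rho(m)\ge T-4\gamma/m^2$ for all $m>0$.*

PROOF. Fix $x$, and take $h(\theta)=w(\theta)\sqrt{\phi(x-\theta)}$ and $b(\theta)=\delta(x)-\theta$. Then $\operatorname{div}Qb=-T$. Since the left side of (2.2) is nonnegative,

$$\int\|\delta(x)-\theta\|^2w^2\,\phi(x-\theta)\,d\theta\ \ge\int\big(2Tw^2-\|2\nabla w+w\,(x-\theta)\|^2\big)\phi(x-\theta)\,d\theta.$$

Integrate over $x$ and use $E\|2\nabla w(\theta)+w(\theta)Z\|^2=4\|\nabla w(\theta)\|^2+Tw(\theta)^2$. This gives (2.3). The last assertion follows from (2.1) by scaling. □

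Applied in the variable $x$, the identity gives the upper bound. For a Lipschitz function $w$, put

$$S_w=\|2\nabla w(X)-w(X)Z\|^2 .$$

LEMMA 2.3. *Let $u>0$ be a $C^2$ solution of $Lu=-\mu u$ on an open set $D$, with $\mu\ge0$. Let $B\subset D$ be open, and put $b=2\nabla u/u$. Define $\delta(x)=x+b(x)$ on $B$ and $\delta(x)=x$ elsewhere. If $w$ is Lipschitz with compact support in $D$ and $w=1$ on $B$, then for every $\theta$*

$$R(\delta,\theta)\le T-4\mu+E[S_w+4\mu;\ X\notin B].\tag{2.4}$$

*If $v$ is Lipschitz and $v=w$ outside $B$, then also*

$$R(\delta,\theta)\ge T-4\mu-E[S_v;\ X\in B].\tag{2.5}$$

PROOF. We have $\|b\|^2+2\operatorname{div}Qb=4Lu/u=-4\mu$. So (2.2), with $h(x)=w(x)\sqrt{\phi(x-\theta)}$, reads

$$E\|2\nabla w-w\,(Z+b)\|^2=ES_w-4\mu Ew^2,\tag{2.6}$$

where functions are evaluated at $X$. On $\{X\in B\}$, the square on the left is the loss $\|Z+b\|^2$, and $S_w=\|Z\|^2$. On $\{X\notin B\}$ the loss is $\|Z\|^2$. Therefore

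$$
\begin{aligned}
R(\delta,\theta)&\le ES_w-4\mu Ew^2+E[\|Z\|^2;X\notin B]\\
&\le T+E[S_w;X\notin B]-4\mu P(X\in B),
\end{aligned}
$$

which is (2.4).

The function $v$ also has compact support in $D$, so (2.6) holds for $v$. Subtract it from (2.6) for $w$. The contributions of $\{X\notin B\}$ cancel, because $v=w$ and $\nabla v=\nabla w$ almost everywhere outside $B$. Adding $E[\|Z\|^2;X\notin B]$ to both sides gives

$$R(\delta,\theta)-E[\|2\nabla v-v(Z+b)\|^2;X\in B]=T-E[S_v;X\in B]-4\mu E[1-v^2;X\in B].$$

This implies (2.5). □

Minimaxity requires only (2.4). Inequality (2.5) supplies the further assertion of [12] that the risk is constant to second order.

**The parameter space is a ball.** Let $0<a_m<1$, $a_m\to0$ and $ma_m\to\infty$. Put $n=m/(1-a_m)$ and $r=m(1+a_m)=n(1-a_m^2)$, and define

$$\delta_m(x)=x+\frac2n\,\frac{\nabla f}{f}\Big(\frac xn\Big)\quad\text{if }x\in r\Omega,\qquad\delta_m(x)=x\quad\text{otherwise}.\tag{2.7}$$

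This is the estimator of [12, Theorem 2.4], with the truncation used in the proof given there.

THEOREM 2.4. *For the unit ball $\Omega$, the expansion (1.1) holds. If $a_m$ satisfies (1.2), then*

$$\sup_{\theta\in m\overline\Omega}\Big|R(\delta_m,\theta)-T+\frac{4\gamma}{m^2}\Big|=o(m^{-2}),\tag{2.8}$$

*and $\delta_m$ is second order minimax.*

PROOF. The choice $a_m=m^{-1/2}$ satisfies (1.2), so by Lemma 2.2 it is enough to prove (2.8). Write $t=r-m=ma_m$ and $\ell=n-r=na_m^2\ge t^2/m$. Since $\varepsilon_m=m^3t^{-2}e^{-t^2/2}$, condition (1.2) forces $t^2\ge5\log m$ for large $m$.

Step 1: Apply Lemma 2.3 with $D=n\Omega$, $B=r\Omega$, $u=f(\cdot/n)$, $\mu=\gamma/n^2$ and

$$w=\min\Big\{1,\Big(1-\frac{2(|x|-r)}{\ell}\Big)_+\Big\},\qquad v=\min\{w,(|x|-r+1)_+\}.$$

Both error terms vanish on $\{|X|<r-1\}$, and $|X|\ge r-1$ implies $|Z|\ge t-1$. Also $|\nabla w|\le2/\ell$, and $|\nabla v|\le1$ on $B$. Hence, for $|\theta|\le m$,

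$$\Big|R(\delta_m,\theta)-T+\frac{4\gamma}{n^2}\Big|\le C\,E[1+|Z|^2;\,|Z|\ge t-1]+\frac C{\ell^2}\,P(r\le|X|\le n).\tag{2.9}$$

Since $E(1+|Z|^2)e^{0.49|Z|^2}<\infty$, Markov's inequality bounds the first term by $Ce^{-0.45t^2}=o(m^{-2})$. It bounds the second by $Cm^2e^{-0.45t^2}$, which is $o(m^{-2})$ when $t^2\ge9\log m$. As $n^{-2}=m^{-2}+o(m^{-2})$, this proves (2.8) whenever $m^2a_m^2\ge9\log m$. In particular, (1.1) is now proved.

Step 2: To reach all sequences satisfying (1.2), we bound the probability in (2.9) more carefully. Write $\theta=\beta e$ with $|e|=1$ and $0\le\beta\le m$. For $|x|=s\ge r$ and $d=|x-se|\le 2s$,

$$|x-\theta|^2=(s-\beta)^2+\frac\beta s\,d^2.\tag{2.10}$$

For large $m$ this is at least $t^2+d^2/32$. That is immediate if $\beta\ge s/2$, and otherwise $(s-\beta)^2\ge s^2/4\ge t^2+s^2/8$.

The part of the sphere $|x|=s$ on which $d\le k$ has area at most $Ck^{p-1}$, whatever $s$ is. So the density of $|X|$ at $s$ is at most

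$$Ce^{-t^2/2}\sum_{k\ge1}k^{p-1}e^{-(k-1)^2/64}\le Ce^{-t^2/2}.$$

The second term of (2.9) is therefore at most $Ce^{-t^2/2}/\ell\le C\varepsilon_m/m^2$. □

The Bayes statement of [12] follows as well. Take the prior with density proportional to $f(\theta/m)^2$. Its posterior mean lies in the ball and so has bounded risk there. In (2.3) we may therefore let $w$ tend in $W_0^{1,2}$ to the normalized $f(\cdot/m)$. The Bayes risk thus lies between $T-4\gamma/m^2$ and $\rho(m)$.

**The parameter space is a cube.** For $p=1$ and $Q=1$ we have $f(y)=\cos(\pi y/2)$ and $\gamma=\pi^2/4$. Then (2.7) becomes

$$d_m(x)=x-\frac\pi n\tan\Big(\frac{\pi x}{2n}\Big)1_{\{|x|<r\}}.$$

THEOREM 2.5. *Let $X_i\sim N(\theta_i,1)$ be finitely or countably many independent observations, with $\sup_i|\theta_i|\le m$. Let the loss be $\sum\lambda_i(\delta_i-\theta_i)^2$, where $\lambda_i>0$ and $T=\sum\lambda_i<\infty$. Then the minimax risk is*

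$$T(1-\pi^2/m^2)+o(m^{-2}).$$

*Under (1.2), the risk of the estimator $(d_m(X_i))_i$ has the same expansion, uniformly in $\theta$.*

PROOF. The risk of this estimator is $\sum\lambda_iR(d_m,\theta_i)$, and Theorem 2.4 with $p=1$ gives its expansion.

For the lower bound, draw the $\theta_i$ independently from a density $w^2$ with $w\in C_c^\infty(-m,m)$. The pair $(\theta_i,X_i)$ is independent of the other observations. Conditioning on those and using (2.3), we get $E(\delta_i-\theta_i)^2\ge1-4\int (w')^2$ for any estimator. Multiply by $\lambda_i$, sum, and let $4\int (w')^2$ decrease to its infimum $\pi^2/m^2$. □

## 3. Application to a general quadratic loss

For the ball, Theorem 2.4 already covers every $Q$. For the cube, the diagonalization of $Q$ proposed in [12] also rotates the parameter set, so it does not lead back to Theorem 2.5. Our argument needs no such reduction.

THEOREM 3.1. *Let $Q$ be symmetric positive definite, and let $\Omega$ be a bounded open convex set containing the open unit ball. Then (1.1) holds. If $a_m\to0$ and $m^2a_m^2\ge9\log m$, the estimator (2.7) satisfies (2.8) and is second order minimax.*

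PROOF. Let $N(x)=\inf\{s>0:x\in s\Omega\}$. Then $s\Omega=\{N<s\}$, $N$ is subadditive, and $N(x)\le|x|$. So $N$ is 1-Lipschitz, and $N(X)\le m+|Z|$ for $\theta\in m\overline\Omega$. Repeat Step 1 above with $N(x)$ in place of $|x|$, and apply Lemma 2.2. □

For the cube with $Q$ not diagonal, the constant differs from that of Theorem 2.5. The function $\prod\cos(\pi y_i/2)$ has Rayleigh quotient $\pi^2T/4$ but is not an eigenfunction of $L$. Hence $4\gamma<\pi^2T$.

## 4. Necessity of the condition on the truncation

THEOREM 4.1. *Let $\Omega$ be the unit ball, and let $0<a_m<1$, $a_m\to0$, $ma_m\to\infty$. For large $m$ and $|\theta|=m$,*

$$R(\delta_m,\theta)\ge T-\frac{4\gamma}{m^2}+\frac{c\,\varepsilon_m}{m^2}.$$

*Hence $\delta_m$ is second order minimax if and only if (1.2) holds. The same is true of the estimator in Theorem 2.5.*

PROOF. Keep the notation of the proof of Theorem 2.4. Put $b=2\nabla u/u$ and $\nu=x/|x|$. The divergence theorem for the field $\phi(x-\theta)Qb(x)$ on $B$ gives

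$$R(\delta_m,\theta)=T-\frac{4\gamma}{n^2}P(X\in B)-2\int_{|x|=r}\nu'Qb(x)\,\phi(x-\theta)\,dS.\tag{4.1}$$

Here, and only here, we use the boundary behavior of $f$. On the ball, $f$ is smooth up to the boundary and vanishes there. By Hopf's lemma, its gradient at each boundary point is a strictly negative multiple of $\nu$ [5, Theorem 8.13 and Lemma 3.4].

On the sphere $|y|=1-a_m^2$ we therefore have $f\le Ca_m^2$ and $-\nu'Q\nabla f\ge c$ for large $m$. So $-\nu'Qb\ge c/(ma_m^2)$ on $|x|=r$.

By (2.10), $|x-\theta|^2\le t^2+1$ on the cap $|x-r\theta/m|\le1$ of the sphere $|x|=r$. This cap has area at least $c$. The last term of (4.1), including its sign, is thus at least $ce^{-t^2/2}/(ma_m^2)=c\,\varepsilon_m/m^2$. This proves the inequality, and the equivalence follows from Theorem 2.4.

For the cube, take every $\theta_i=m$ and use the case $p=1$ together with Theorem 2.5. □

For example, $a_m=\sqrt{\log m}/m$ meets the hypotheses printed in [12], yet the maximum risk of $\delta_m$ is at least $c\sqrt m/\log m$ for large $m$. The proof in [12] applies Stein's formula across the jump of $\delta_m$ and so loses the surface term in (4.1). The expansion (1.1) is unaffected.
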